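# Mass Unlearning with Asymmetric Sources: The Optimal Unlearning-Utility Trade-off under Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Can public data let a model forget a constant fraction of its private training set without retraining, while keeping what the private data taught it? We determine the minimax answer for Lipschitz convex losses, when the request is independent of the contents of the records. Take $n$ private records, $m$ public records, dimension $d$, and mismatch $D_\infty(P_{\rm priv}\|P_{\rm pub})\le\kappa$ with $\kappa\ge1$. The best excess risk of a model that is certified with no update at all is, up to constants,

$$\min\Big\{1,\ \sqrt{d/n},\ \sqrt{e^{\kappa}/m}+(\kappa/n)^{1/4}\Big\}.$$

For overparameterized models, public data is therefore both necessary and sufficient. We also find the optimal rate for unlearners that use any given amount of information about the request. Without public data, fine-tuning such a model must revisit as many records as retraining, up to a constant. The dimension-free rate is attained in polynomial time by training on reweighted public examples. It extends to stationary points of smooth nonconvex losses, where the cost of the certificate does not depend on smoothness, training length or log-Sobolev constants.

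## 1. Introduction

Noise-based certified unlearning works best for small requests. Inane et al. (2026) proposed public data as a way to reach **mass unlearning**, in which a constant fraction $c$ of the private records is withdrawn. Their Asymmetric Langevin Unlearning (ALU) trains on the union of the two sources. They bound the divergence between learning and retraining by a multiple of $(cn/(m+n))^2$.

This mechanism works by dilution. If the bound equals $\varepsilon$ for a fraction $c$, it equals $\varepsilon/c^2$ for deleting all private data, so the model is close to one trained on public data alone. Accordingly, the utility guarantee of ALU multiplies the risk by a factor that tends to $e^{D_\infty(P_{\rm priv}\|P_{\rm pub})}$. It is left open whether public data can give mass unlearning while the excess risk on the *private* distribution goes to zero, and whether any method needs public data for this.

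We answer both questions.

- **The optimal trade-off.** We find the minimax excess risk of mass unlearning as a function of both sample sizes, the dimension, the mismatch and the unlearning budget. The upper and lower bounds match with no logarithmic gaps (Theorem 3.1).
- **The price of mismatch.** When $d\ge n$, excess risk $r$ with no update takes $n\asymp\kappa/r^4$ private records and $m\asymp e^\kappa/r^2$ public records. The exponential penalty is real, but only the public source pays it (Corollary 3.1).
- **Nonconvex losses.** With enough public data, the optimal gradient norm is also of order $(\kappa/n)^{1/4}$ (Theorems 4.2 and 5.1). A polynomial number of stored models makes the certificate arbitrarily strong, with no gradient evaluations at request time (Corollary 4.1).
- **Limits for every unlearner.** An explicit audit rejects any scheme that beats the trade-off, whatever it stores or computes (Theorem 5.1). If requests may depend on the contents of the records, the benefit of public data disappears (Proposition 3.1).

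## 2. Related Work

### 2.1 Machine unlearning

Langevin Unlearning (Chien et al., 2024) and ALU give Rényi certificates for worst-case requests. Deletion capacity and optimal utility are studied by Sekhari et al. (2021), Huang and Canonne (2023) and Regehr et al. (2026). Van Waerebeke et al. (2025) study running time, and Radić et al. (2026) study memory. These five works have no public source. Ullah et al. (2021) connect unlearning to total variation stability and coupling. Our stored-model scheme combines that view with rejection sampling as used by Harsha et al. (2010).

### 2.2 Public data and stability

For private convex optimization, labeled public data from the *same* distribution gives no minimax gain over the obvious baselines (Lowy et al., 2024; Ullah et al., 2024). Setlur et al. (2025) reach a similar conclusion for Gaussian shifts. Positive results exist for generalized linear models (Ullah et al., 2024) and, under a bounded density ratio, for classes of bounded complexity (Block et al., 2024).

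Our algorithms belong to the family of private multiplicative weights (Hardt and Rothblum, 2010; Ullman, 2015). Liu et al. (2021) and Bassily et al. (2022) privately reweight public samples. The closest algorithmic work is Ghazi et al. (2024). They observed that Gaussian noise enters a vector multiplicative update only through inner products, and obtained dimension-free empirical risk when the sensitive data ranges over a known finite set. We use their observation. Here the data space is arbitrary, the public distribution is known only through samples, and both sample sizes are optimal.

A certificate with no update is a form of perfect generalization (Cummings et al., 2016; Bassily and Freund, 2016). Privacy implies such guarantees at a quadratic cost in samples (Bun et al., 2023), which together with Ghazi et al. already suggests the exponent $1/4$. Hopkins et al. (2024) prove related dimension-dependent lower bounds for replicable mean estimation.

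Our budget is a relative of conditional mutual information (Steinke and Zakynthinou, 2020). Attias et al. (2024) show that this information is $\Omega(r^{-2})$ for convex learning in very high dimension. Our lower bound covers every dimension, public data and approximate certificates. It builds on tracing and score attacks (Dwork et al., 2015; Cai et al., 2023) and on the van Trees identity (Gill and Levit, 1995).

## 3. Mass Unlearning with Public Data

### 3.1 Preliminaries

**Motivation.** Expiring consent or a change of terms can make many users withdraw at once. If who leaves is unrelated to what their records contain, the best model for the population is unchanged. The trained weights can nevertheless carry information about the withdrawn records.

**Notation.** We write $P=P_{\rm priv}$, $Q=P_{\rm pub}$ and $Pf=\mathbb E_{x\sim P}f(x)$. The Rényi divergence of order $\alpha$ is $D_\alpha$, so $D_\infty(P\|Q)\le\kappa$ means $P\le e^\kappa Q$. We always take $\kappa\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $c$, and on the order $\alpha$ or tolerance $\tau$ when one appears.

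**Problem setting.** The parameter set $\Theta\subset\mathbb R^d$ is the ball of radius $R$ about the origin, with projection $\Pi$. Unless stated otherwise, $\ell(\cdot,x)$ is convex with subgradients $\|\nabla\ell\|\le M$. The risk is $\mathcal L_P(\theta)=P\ell(\theta,\cdot)$.

The dataset $D$ consists of independent samples $D_{\rm pub}=(z_1,\dots,z_m)\sim Q^m$ and $(x_1,\dots,x_n)\sim P^n$. The request $F\subset[n]$ is a uniformly random set of size $cn$, independent of the data and of training, where $c\in(0,1)$ is fixed. There remain $n_0=(1-c)n$ private records.

**Weight distributions.** A *scheme* consists of three randomized algorithms, none of which is told $P$ or $Q$.

- The learner maps $D$ to a state of any size.
- The unlearner receives $F$ and outputs $\theta_U$.
- The retraining algorithm outputs $\theta_R$ from the public and retained records only.

Let $\pi_U$ and $\pi_R$ be the joint laws of $(D,F,\theta_U)$ and $(D,F,\theta_R)$. In our upper bounds, retraining is the algorithm that produced the stored models. In our lower bounds it is arbitrary.

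**Definition 3.1 (Certificates).** A scheme is *$\tau$-certified* if $\mathrm{TV}(\pi_U,\pi_R)\le\tau$. It is *$(\alpha,\varepsilon)$-Rényi certified* if $D_\alpha(\pi_U\|\pi_R)$ and $D_\alpha(\pi_R\|\pi_U)$ are at most $\varepsilon$.

The auditor thus knows every record, including the withdrawn ones. The guarantee is averaged over $(D,F)$, so it is weaker than a worst-case one. By Jensen's and Markov's inequalities, each divergence conditional on $(D,F)$ exceeds $\varepsilon/\delta$ with probability at most $\delta$.

**Definition 3.2 (Budget).** A scheme has *budget $b$* if $\theta_U$ is computed from the state, from $D$, and from one message taking at most $e^b$ values. The message may depend arbitrarily on the state, $D$ and $F$.

Keeping the model has budget $0$. Choosing among $S$ stored models has budget $\log S$, and a $K$-bit patch has budget $K\log2$. Budget $b$ implies

$$I(\theta_U;F\mid D)\le b.\tag{1}$$

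Theorem 5.1 uses only (1). It therefore also covers any fine-tuning that sees the request only through $K$ independent uniform draws from the retained records, for which (1) holds with $b=K\log\frac1{1-c}$.

### 3.2 Unlearning Performance

For $\rho>0$, define

$$\mathrm{Rate}(\rho)=\min\left\{1,\ \frac1{\sqrt n}+\min\left\{\frac1{\sqrt\rho},\ \ \sqrt{\frac d{n\rho}},\ \ \sqrt{\frac{e^\kappa}m}+\Big(\frac\kappa{n\rho}\Big)^{1/4}\right\}\right\}.$$

The *minimax risk* is the best achievable value of $\mathbb E\mathcal L_P(\theta_U)-\min_\Theta\mathcal L_P$, in the worst case over losses and over pairs with $D_\infty(P\|Q)\le\kappa$.

**Theorem 3.1 (The unlearning-utility trade-off).**

1. For every $b\ge0$, the minimax risk of $\frac1{10}$-certified schemes with budget $b$ is $\asymp MR\cdot\mathrm{Rate}(1+b)$.
2. For $\alpha\ge2$ and $\varepsilon\in(0,1]$, the minimax risk of $(\alpha,\varepsilon)$-Rényi certified schemes with budget $0$ is $\asymp MR\cdot\mathrm{Rate}(\varepsilon)$.

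*Proof sketch.* The three inner terms correspond to training on a subsample, adding noise to the gradients, and reweighting public data (Section 4). Section 5 shows that no scheme improves on the best of the three. The full proof is in Appendix D.

The schemes with budget $0$ run in polynomial time. For general $b$, the upper bound stores $e^{O(b)}$ models and makes no claim of efficiency.

**Corollary 3.1 (Symmetric versus asymmetric sources).** There is a constant $C$ such that the following holds for $d\ge n$, for $C/\sqrt n\le r\le1/C$, and for $\frac1{10}$-certified schemes with worst-case excess risk at most $MRr$.

- If $m\le e^\kappa/(Cr^2)$, then $b\gtrsim r^{-2}$. Fine-tuning must draw $\Omega(r^{-2})$ retained records, the order that SGD needs to retrain.
- If $m\ge Ce^\kappa/r^2$, the smallest budget satisfies $1+b\asymp1+\min\{r^{-2},\kappa/(nr^4)\}$. No update is needed once $n\ge C\kappa/r^4$.

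The independence of the request cannot be dropped.

**Proposition 3.1 (Content-dependent requests).** Let $d\ge4b+1$. There is a loss, a known distribution $P=Q$, and a family of deletion rules, each removing half of the population, with the following property. Every scheme with budget $b$ has excess risk $\gtrsim MR/\sqrt{1+b}$ on the remaining population for one of the rules.

The proof is in Appendix C.4.

## 4. Performance Without Noise on the Weights: Learning the Mismatch

Our learners take gradient steps on public examples only. The private data determines how much each public example counts. Noise affects these scalar weights through inner products, so its effect does not grow with $d$.

**Definition 4.1 (Level).** Consider a learner that uses the first $n_0$ private records it is given. Let $\omega$ collect the public data and auxiliary randomness. The learner has *level $\rho$* if its output is a function of $\omega$ and of

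$$y_t=\Psi_t\Big(\sum_{i=1}^{n_0}\phi_{t,i}(x_i)\Big)+\sigma\xi_t,\qquad t=1,\dots,T.$$

Here the $\xi_t$ are independent standard Gaussians, and $\Psi_t$ and $\phi_{t,i}$ are determined by $(\omega,y_{<t})$. We require that $\Psi_t$ is 1-Lipschitz, $\|\phi_{t,i}\|\le a$, and $Tn_0a^2/\sigma^2\le\rho$.

**Proposition 4.1 (From levels to certificates).** The following hold for all $P$ and $Q$.

1. If $\alpha\ge2$ and $\rho\le1/(128\alpha^2)$, keeping the output of a level-$\rho$ learner is $(\alpha,64\alpha\rho)$-Rényi certified.
2. If $b\ge80$, a learner of level $b/160$ yields a $\frac1{10}$-certified scheme with budget $b$. The expectation of any nonnegative error grows by a factor of at most 22.

The proof is in Appendix A. In the algorithms we scale to $M=R=1$ and write

$$B=e^\kappa,\qquad g_t(z)=\nabla\ell(\theta_t,z),\qquad\psi(\zeta)=1+\zeta+\zeta^2/2.$$

The multiplier $\psi$ is borrowed from Catoni (2012). Both algorithms start from $\theta_1=0$ and the weight function $w_1\equiv1$.

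The guarantees allow $D_\infty(P\|Q)$ to be infinite. Fix *any* $P'$ with $D_\infty(P'\|Q)\le\kappa$, and put

$$\nu=\sup_\theta\|(P-P')\nabla\ell(\theta,\cdot)\|/M.$$

If $D_\infty(P\|Q)\le\kappa$, we may take $\nu=0$.

### 4.1 Convex losses

**Algorithm 1.** Set

$$r^2=\frac Bm+\frac1{n_0}+\sqrt{\frac\kappa{n_0\rho}},\qquad\gamma=\frac1{rm},\qquad\lambda=\frac{n_0}{2m},\qquad\sigma^2=\frac{4m}{r^2n_0\rho},$$

$$\eta=\sqrt{\frac\kappa{m(\sigma^2+9)}},\qquad\chi=\tfrac32\gamma B+\tfrac12\eta(\sigma^2+9).$$

Draw independent $N_1,\dots,N_m\sim\mathrm{Poisson}(\lambda)$. If $r>1/4$ or $\sum_tN_t>n_0$, output $0$. Otherwise, for $t=1,\dots,m$:

1. *Public step.* Set $v_t=w_t(z_t)g_t(z_t)$ and $\theta_{t+1}=\Pi(\theta_t-\gamma v_t)$.
2. *Private gradient.* Set $h_t=\lambda^{-1}\sum g_t(x_i)$, summing over the next $N_t$ unused private records.
3. *Noisy comparison.* Set $u_t=\Pi\big(-\gamma\sum_{s<t}(h_s-v_s)\big)$ and $y_t=\theta_t-u_t+\sigma\xi_t$.
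4. *Reweighting.* Set $\zeta_t(z)=\eta(\langle g_t(z),y_t\rangle-\chi)$ and $w_{t+1}=\min\{B,\,w_t\psi(\zeta_t)\}$.

Output $\bar\theta=\frac1m\sum_{t\le m}\theta_t$.

The function $w_t$ is evaluated only at $z_t$, by replaying step 4. The total cost is $O(m^2+n)$ gradient evaluations.

**Theorem 4.1 (Dimension-free risk under mismatch).** Algorithm 1 has level $\rho$, and its expected excess risk on $P$ is at most $MR(15r+2\nu)$.

*Proof sketch.* The risk is bounded by three regrets: of $\theta_t$ on the reweighted public gradients, of the hidden iterate $u_t$ on the private-public difference, and of $w_t$ against $dP'/dQ$. The last regret depends on the mismatch through $\mathrm{KL}(P'\|Q)\le\kappa$. The penalty $\chi$ cancels the variance caused by unnormalized weights. See Appendix B.2.

**Remark.** The public data need not be labeled. With $K$ classes and input mismatch $\kappa$, attaching uniformly random labels gives mismatch at most $\kappa+\log K$.

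### 4.2 Nonconvex losses

Now let $\Theta=\mathbb R^d$ and let $\ell$ be differentiable with $\|\nabla\ell\|\le M$. Assume that $\mathcal L_P$ is $L$-smooth and $\mathcal L_P(0)-\inf\mathcal L_P\le\Delta$. Let $\hat P$ be the empirical distribution of the $n_0$ records used.

**Algorithm 2.** Set $\sigma^2=m/(n_0\rho)$, $A=\sigma^2+8B$, $\eta=\frac12\sqrt{\kappa/(Am)}$ and $\gamma=\sqrt{\Delta/(LBm)}$. For $t=1,\dots,m$:

1. Set $v_t=w_t(z_t)g_t(z_t)$ and $\theta_{t+1}=\theta_t-\gamma v_t$.
2. Set $y_t=\hat Pg_t+\sigma\xi_t$.
3. Set $\zeta_t(z)=\eta\big(\langle g_t(z),y_t-v_t\rangle+1-w_t(z_t)\big)$ and $w_{t+1}=\min\{B,\,w_t\psi(\zeta_t)\}$.

Output $\hat\theta$, chosen uniformly from $\theta_1,\dots,\theta_m$.

**Theorem 4.2 (Nonconvex mass unlearning).** Algorithm 2 has level $\rho$. For $\rho\le n^{1/3}$,

$$\frac{\mathbb E\|\nabla\mathcal L_P(\hat\theta)\|^2}{M^2}\ \lesssim\ \underbrace{\sqrt{\frac\kappa{n\rho}}}_{\text{cost of the certificate}}+\underbrace{\sqrt{\frac{e^\kappa}m\Big(\kappa+\frac{L\Delta}{M^2}\Big)}}_{\text{vanishes with public data}}+\ \nu^2.$$

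*Proof sketch.* Whenever the reweighted gradient is wrong, $w_t$ moves toward $dP'/dQ$ in relative entropy, and at most $\kappa$ such progress is available. The average bias is therefore small, and the usual SGD analysis applies. See Appendix B.3.

**Corollary 4.1 (Computational advantage).** For $\delta\in(0,1)$, store $O(\delta^{-2})$ outputs of Algorithm 2 at level $1/512$, each with $O(n^2)$ additional numbers. A request can then be served in $O(n^2\delta^{-2})$ arithmetic operations and no gradient evaluations. The scheme is $\delta$-certified, and the bound of Theorem 4.2 holds for $\theta_U$ with an extra term $\delta$.

## 5. An Audit That Matches the Upper Bounds

**Theorem 5.1 (Lower bound for every scheme).** Suppose that, for all pairs with $D_\infty(P\|Q)\le\kappa$, one of the following holds.

- **(i)** The scheme satisfies (1) and is $\tau$-certified, for a fixed $\tau<1$. Put $\rho=1+b$.
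- **(ii)** The scheme satisfies (1) with $b=0$, and $\mathrm{KL}(\pi_U\|\pi_R)\le\varepsilon\le1$. Put $\rho=\varepsilon$.

Then its worst-case excess risk is $\gtrsim MR\cdot\mathrm{Rate}(\rho)$. In the setting of Section 4.2 with $L\Delta\ge M^2$, the worst-case value of $\mathbb E\|\nabla\mathcal L_P(\theta_U)\|^2$ is $\gtrsim M^2\,\mathrm{Rate}(\rho)^2$.

*Proof sketch.* The auditor correlates the model's error with the score of each record, and compares retained with withdrawn records. An accurate retrained model shows a large gap with high probability, by an identity for the posterior. An unlearner with little information about $F$ cannot reproduce the gap, because it does not know which records to favor. See Appendix C.

In particular, for constant $\rho$ and $d\ge n\ge\kappa$, the first term of Theorem 4.2 is optimal even with unlimited public data.

## 6. Future Work

Our lower bounds assume $\kappa\ge1$, and nearly identical sources should permit better rates. The dependence on a vanishing fraction $c$ is also open, as are requests with a small dependence on content. Finally, our schemes with $b>0$ certify the released model after one request. Maintaining their stored state over many requests needs further ideas.

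## 7. Conclusion

For overparameterized models and requests independent of content, public data decides whether mass unlearning is free or needs as many records as retraining. Its role is to supply examples that the private data can reweight. The private sample size then scales with the logarithm of the density ratio in place of the number of parameters, and this dependence is optimal.

## Appendix A. Certificates

We use the Donsker–Varadhan inequality (DV), $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$.

**Lemma A.1.** Let $X_1,\dots,X_{n_0}$ be independent vectors with $\|X_i\|\le a$, and let $\Sigma=\sum_i(X_i-\mathbb EX_i)$. If $0\le8sn_0a^2<1$, then $\mathbb Ee^{s\|\Sigma\|^2}\le(1-8sn_0a^2)^{-1/2}$.

*Proof.* By Jensen's inequality we may replace $\Sigma$ by $\sum_i\epsilon_iV_i$, where $V_i=X_i-X_i'$ for independent copies $X_i'$, and the $\epsilon_i$ are random signs. Condition on the $V_i$ and let $G$ be standard Gaussian. Then

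$$\mathbb E_\epsilon e^{s\|\sum\epsilon_iV_i\|^2}=\mathbb E_G\mathbb E_\epsilon e^{\sqrt{2s}\sum\epsilon_i\langle G,V_i\rangle}\le\mathbb E_Ge^{s\sum\langle G,V_i\rangle^2}=\det\Big(I-2s\sum_iV_iV_i^\top\Big)^{-1/2}.$$

The determinant is at least $1-2s\sum_i\|V_i\|^2\ge1-8sn_0a^2$. ∎

**Lemma A.2** (cf. Bun and Steinke, 2016). A level-$\rho$ learner on independent records $x=(x_i)$ satisfies $I(x;\omega,y)\le2\rho$.

*Proof.* Changing one record moves each conditional mean by at most $2a$. The two transcript laws are then at KL divergence at most $2Ta^2/\sigma^2$. By convexity, $I(x_i;y\mid x_{-i},\omega)\le2Ta^2/\sigma^2$. By independence, $I(x;\omega,y)\le\sum_iI(x_i;y\mid x_{-i},\omega)$. ∎

### A.1 Proof of Proposition 4.1(1)

Let $x$ be the first $n_0$ records and $x'$ the retained records. Each has law $P^{n_0}$. Define a reference law $\mathbb P_0$ for $(D,F,\omega,y)$ by replacing every $\phi_{t,i}(x_i)$ with $P\phi_{t,i}$. Under $\mathbb P_0$, the pair $(\omega,y)$ is independent of $(x,x')$. Let $\xi_t$ denote the noise of this reference process.

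Given $(\omega,y_{<t})$, let $\sigma H_t$ be the conditional mean of $y_t$ under $x$ minus its reference mean. Put $V=\sum_t\|H_t\|^2$. Define $H_t'$ and $V'$ in the same way from $x'$. The learning law has density

$$\Lambda=\exp\Big(\sum_t\langle H_t,\xi_t\rangle-V/2\Big)$$

with respect to $\mathbb P_0$, and the retraining law has the analogous density $\Lambda'$.

Let $G_t=\alpha H_t-(\alpha-1)H_t'$. The variable $\exp(2\sum\langle G_t,\xi_t\rangle-2\sum\|G_t\|^2)$ has mean one. By Cauchy–Schwarz,

$$\mathbb E_0\Lambda^\alpha\Lambda'^{\,1-\alpha}\le\Big(\mathbb E_0e^{2\sum\|G_t\|^2+(\alpha-1)V'}\Big)^{1/2}\le\Big(\mathbb E_0e^{4\alpha^2(V+V')}\Big)^{1/2}\le\Big(\mathbb E_0e^{8\alpha^2V}\Big)^{1/2}.$$

The last step uses that $V$ and $V'$ have the same law.

Condition on $(\omega,y)$. Since $\Psi_t$ is 1-Lipschitz, $\sigma\|H_t\|\le\|\sum_i(\phi_{t,i}(x_i)-P\phi_{t,i})\|$. Jensen's inequality over $t$ and Lemma A.1 with $s=8\alpha^2T/\sigma^2$ give

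$$\mathbb E_0e^{8\alpha^2V}\le(1-64\alpha^2\rho)^{-1/2}\le e^{64\alpha^2\rho}.$$

The Rényi divergence between the transcript laws is thus at most $32\alpha^2\rho/(\alpha-1)\le64\alpha\rho$. The argument is symmetric in $x$ and $x'$, and data processing finishes the proof. ∎

### A.2 Selecting among stored models

**Lemma A.3.** Let $\mu$ be the law of the retraining output $Y_R$ given $(D,F)$. Let $\bar\mu$ depend on $D$ only, and suppose $\Lambda=d\mu/d\bar\mu$ exists. Store independent draws $Y_0,\dots,Y_S$ from $\bar\mu$. Given $F$, scan $Y_1,\dots,Y_S$, accepting each with probability $\min\{1,\Lambda/\Gamma\}$. Let $Y_U$ be the first accepted draw, or $Y_0$ if there is none. Then, for every $f\ge0$,

$$\mathrm{TV}(\pi_U,\pi_R)\le\pi_R(\Lambda>\Gamma)+\frac\Gamma S,\qquad\mathbb Ef(Y_U)\le\frac S\Gamma\,\mathbb Ef(Y_R)+\mathbb Ef(Y_0).$$

*Proof.* Fix $(D,F)$. The measure $\mu^\circ=\min\{\mu,\Gamma\bar\mu\}$ has mass $z\in[1-\mu(\Lambda>\Gamma),1]$. A draw is accepted with probability $z/\Gamma$, and it then has law $\mu^\circ/z$. All draws are rejected with probability $q\le e^{-zS/\Gamma}$.

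Both $\mu$ and the law of $Y_U$ dominate $(1-q)\mu^\circ$. Their distance is therefore at most $1-z+qz\le1-z+\Gamma/S$. For the second claim, each scanned draw contributes at most $\mu f/\Gamma$. Average over $(D,F)$. ∎

**Proof of Proposition 4.1(2).** By the chain rule and Lemma A.2,

$$I(\theta_R;F\mid D)\le I(\theta_R;x'\mid D_{\rm pub})\le b/80.$$

Only the resulting bound on $I(\theta_R;F\mid D)$ is used below. Take $\bar\mu$ to be the average of $\mu$ over $F$. Then $\mathbb E_{\pi_R}\log\Lambda\le b/80$. Also $\mathbb E_{\pi_R}(\log\Lambda)_-\le\mathbb E_{\pi_R}\Lambda^{-1}\le1$.

With $\Gamma=e^{b/2}$, Markov's inequality gives $\pi_R(\Lambda>\Gamma)\le(b/80+1)/(b/2)\le1/20$. Take $S=\lceil20\Gamma\rceil$, so that $S+1\le e^b$. Since $Y_0$ has the same law as $\theta_R$, Lemma A.3 gives both claims. ∎

**Proof of Corollary 4.1.** Apply Lemma A.3 to transcripts, with $\bar\mu$ the law of the learning run given $D$. Appendix A.1 with $\alpha=2$ gives $\mathbb E_{\pi_R}\Lambda\le e^{1/4}\le2$. Choosing $\Gamma=4/\delta$ and $S=\lceil8/\delta^2\rceil$ gives total variation at most $\delta$. This also bounds the change in $\mathbb E\|\nabla\mathcal L_P\|^2/M^2$.

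For a stored run with noise $\xi_t$,

$$\log\Lambda=\sum_t\Big(\langle H_t,\xi_t\rangle-\tfrac12\|H_t\|^2\Big),\qquad H_t=\frac1{\sigma n_0}\sum_{i=1}^n(\mathbf 1_{i\notin F}-\mathbf 1_{i\le n_0})\,g_t(x_i).$$

This is a quadratic polynomial in the indicators of $F$. Its $O(n^2)$ coefficients are computed during training. ∎

## Appendix B. Utility Bounds

Throughout, $w^*=dP'/dQ\le B$ and $W_t=Qw_t$.

### B.1 The reweighting inequality

**Lemma B.1.** For both algorithms,

$$\sum_tQ[(w^*-w_t)\zeta_t]\le\kappa+\frac12\sum_tQ[(w^*+w_t)\zeta_t^2].$$

*Proof.* We have $\psi>0$ and $\psi(\zeta)\psi(-\zeta)=1+\zeta^4/4\ge1$. Hence $\log\psi(\zeta)\ge-\log\psi(-\zeta)\ge\zeta-\zeta^2/2$.

Fix $z$ and let $\Phi(w)=w-w^*+w^*\log(w^*/w)\ge0$. This function increases on $[w^*,\infty)$, so clipping at $B$ cannot increase it. Thus

$$\Phi(w_{t+1})-\Phi(w_t)\le(w_t-w^*)\zeta_t+\tfrac12(w_t+w^*)\zeta_t^2.$$

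Sum over $t$ and integrate against $Q$, using $Q\Phi(1)=\mathrm{KL}(P'\|Q)\le\kappa$. ∎

### B.2 Proof of Theorem 4.1

**Level.** Include the counts $N_t$ in $\omega$. For $s\le t$, the vectors $\theta_s$ and $v_s$ are determined by $(\omega,y_{<t})$. Take $\phi_{t,i}=(\gamma/\lambda)g_s$ if record $i$ is used in a round $s<t$, and $\phi_{t,i}=0$ otherwise. Take $\Psi_t(X)=\theta_t-\Pi(\gamma\sum_{s<t}v_s-X)$. Then $a=2/(rn_0)$ and $mn_0a^2/\sigma^2=\rho$.

**Reductions.** The excess risk is at most 2, so we may assume $r\le1/4$. We analyze the algorithm with an unlimited supply of private records. By Chebyshev's inequality, this changes the output with probability at most $2/n_0$, and the risk by at most $4/n_0\le r$. The parameters satisfy

$$\frac\kappa{\eta m}=\eta(\sigma^2+9)\le\frac2r\sqrt{\frac\kappa{n_0\rho}}+3\sqrt{\frac\kappa m}\le5r,\qquad\chi\le4r\le1.$$

Let $\mathbb E_t$ condition on all earlier rounds, which determine $\theta_t$, $u_t$ and $w_t$. Then

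$$\bar v_t:=\mathbb E_tv_t=Q(w_tg_t),\qquad\bar h_t:=\mathbb E_th_t=Pg_t,$$

$$\mathbb E_t\|v_t\|^2\le BW_t,\qquad\mathbb E_t\|h_t\|^2\le1+1/\lambda.$$

**Decomposition.** Let $\theta^*$ minimize $\mathcal L_P$. By convexity,

$$\mathcal L_P(\theta_t)-\mathcal L_P(\theta^*)\le\langle\bar v_t,\theta_t-\theta^*\rangle+\langle\bar h_t-\bar v_t,u_t-\theta^*\rangle+\langle\bar h_t-\bar v_t,\theta_t-u_t\rangle.\tag{2}$$

**The first two terms.** On the unit ball, projected online gradient descent and its lazy version both have regret at most $\frac1{2\gamma}+\frac\gamma2\sum_t\|q_t\|^2$ against linear losses $q_t$ (Orabona, 2019). Apply this to $\theta_t$ with $q_t=v_t$, and to $u_t$ with $q_t=h_t-v_t$. The first two terms of (2) sum in expectation to at most

$$\frac1\gamma+\gamma\sum_t\Big(1+\frac1\lambda+\frac32B\,\mathbb EW_t\Big).\tag{3}$$

**The third term.** We have

$$\mathbb E_tQ[(w^*-w_t)\zeta_t]=\eta\langle P'g_t-\bar v_t,\theta_t-u_t\rangle-\eta\chi(1-W_t),$$

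and $\mathbb E_t\zeta_t(z)^2\le\eta^2(\sigma^2+9)$ for every $z$. By Lemma B.1, the third term of (2) sums in expectation to at most

$$2\nu m+\frac\kappa\eta+\sum_t\Big(\chi(1-\mathbb EW_t)+\frac\eta2(\sigma^2+9)(1+\mathbb EW_t)\Big).\tag{4}$$

When we add (3) and (4), the coefficient of $\mathbb EW_t$ vanishes by the choice of $\chi$. Dividing by $m$ leaves

$$\frac1{\gamma m}+\gamma\Big(1+\frac1\lambda+\frac32B\Big)+\frac\kappa{\eta m}+\eta(\sigma^2+9)+2\nu\le r+\frac52r+10r+2\nu.$$

Apply Jensen's inequality to $\bar\theta$ and add the error $r$ from the reduction. ∎

### B.3 Proof of Theorem 4.2

The level is $\rho$, with $\phi_{t,i}=g_t/n_0$ and $\Psi_t$ the identity. Put $\beta=\sqrt{\kappa A/m}$, so that $\beta\lesssim\sqrt{\kappa/(n\rho)}+\sqrt{\kappa B/m}$. If $\beta>1$ the claim is trivial. Otherwise $\eta A=\beta/2\le1/2$.

Let $\mathbb E_t$ condition on the private data and all earlier rounds. Write $\mathrm{avg}\,X_t=\frac1m\sum_t\mathbb EX_t$, and set

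$$e_t=P'g_t-Q(w_tg_t),\qquad\delta_t=(\hat P-P')g_t.$$

**Sampling error.** The function $g_t$ is determined by $(\omega,y)$. Apply DV against the law under which $x$ and $(\omega,y)$ are independent. Lemma A.1 with $a=1$ and $s=1/(16n_0)$, together with Lemma A.2, gives $\mathbb E\|(\hat P-P)g_t\|^2\le32(1+\rho)/n_0$. Hence

$$\mathbb E\|\delta_t\|^2\le2\nu^2+64(1+\rho)/n_0.$$

**Bias.** We have

$$\mathbb E_tQ[(w^*-w_t)\zeta_t]=\eta\big(\langle e_t,e_t+\delta_t\rangle+(1-W_t)^2\big)\ge\eta\big(\tfrac12\|e_t\|^2-\tfrac12\|\delta_t\|^2+(1-W_t)^2\big).$$

Apart from its Gaussian part, $\zeta_t(z)/\eta$ is bounded in absolute value by $2(1+w_t(z_t))$. So $\mathbb E_t\zeta_t(z)^2\le\eta^2(\sigma^2+8+8BW_t)\le\eta^2A(1+W_t)$. It follows that

$$\tfrac12\mathbb E_tQ[(w^*+w_t)\zeta_t^2]\le\tfrac12\eta^2A(1+W_t)^2\le4\eta^2A+\tfrac\eta2(1-W_t)^2.$$

Lemma B.1 now gives

$$\mathrm{avg}\big(\|e_t\|^2+(1-W_t)^2\big)\le\frac{2\kappa}{\eta m}+8\eta A+\mathrm{avg}\|\delta_t\|^2=8\beta+\mathrm{avg}\|\delta_t\|^2.$$

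Since $\|\delta_t\|\le2$, the right side is at most 12. In particular $\mathrm{avg}\,W_t\le5$.

**Descent.** Use smoothness, the inequality $2\langle p,q\rangle\ge\|p\|^2-\|p-q\|^2$, and $\|Pg_t-\mathbb E_tv_t\|\le\|e_t\|+\nu$. These give

$$\mathbb E_t\mathcal L_P(\theta_{t+1})\le\mathcal L_P(\theta_t)-\frac\gamma2\|\nabla\mathcal L_P(\theta_t)\|^2+\gamma(\|e_t\|^2+\nu^2)+\frac{L\gamma^2}2BW_t.$$

Summing over $t$,

$$\mathrm{avg}\|\nabla\mathcal L_P(\theta_t)\|^2\le\frac{2\Delta}{\gamma m}+5L\gamma B+2\,\mathrm{avg}\|e_t\|^2+2\nu^2\lesssim\sqrt{\frac{L\Delta B}m}+\beta+\frac{1+\rho}n+\nu^2.$$

For $\rho\le n^{1/3}$ we have $(1+\rho)/n\le2/\sqrt{n\rho}$. Rescaling by $M$ completes the proof. ∎

### B.4 Noisy gradient descent without public data

**Lemma B.2.** For convex losses there is a level-$\rho$ learner with excess risk at most $7r$, where $r^2=1/n_0+d/(n_0\rho)$.

*Proof.* We follow the stability argument of Bassily et al. (2020). Run $\theta_{t+1}=\Pi(\theta_t-\gamma y_t)$ from $0$, with $y_t=\hat Pg_t+\sigma\xi_t$, and average the iterates. Take $T=n_0^2$, $\sigma^2=T/(n_0\rho)$ and $\gamma=1/(rT)$. The level is $\rho$. The regret bound gives expected excess empirical risk at most $\frac1{2\gamma T}+\frac\gamma2(1+d\sigma^2)$.

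Couple two runs with the same noise, on datasets that differ in one record. By monotonicity of subgradients, their distance satisfies $\delta_{t+1}^2\le\delta_t^2+4\gamma\delta_t/n_0+4\gamma^2$. Hence

$$\max_t\delta_t\le4\gamma T/n_0+2\gamma\sqrt T=6/(rn_0).$$

Exchanging a training record with a fresh one shows that this also bounds the expected generalization gap. The two errors add to at most $7r$. ∎

## Appendix C. Lower Bounds

Scale to $M=R=1$.

### C.1 The hard family

Fix integers $k,p$ with $N=kp\le d$, fix $\beta\in(0,1/2]$, and put $a=\beta/\sqrt k$. Note that $\beta^2p=a^2N$.

Draw $\vartheta\in[-\beta,\beta]^{k\times p}$ with independent coordinates of density $\beta^{-1}\cos^2(\pi t/2\beta)$. This density has Fisher information $\pi^2/\beta^2$. Under $P_\vartheta$ a record is $x=(j,\epsilon)$. Here $j$ is uniform on $[k]$, and $\epsilon\in\{\pm1\}^p$ has independent coordinates with means $\vartheta_{j1},\dots,\vartheta_{jp}$.

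The score $s(x)\in\mathbb R^{k\times p}$ vanishes outside row $j$, where its entries are $\epsilon_l/(1+\epsilon_l\vartheta_{jl})$. Given $\vartheta$ and $j$, these entries are independent, centered, bounded by 2, and of variance at most $4/3$.

**Public data.** We use two choices, each with $D_\infty(P_\vartheta\|Q)\le\kappa$.

- **(A)** $Q=P_0$, with $p\le\kappa$. Public records have score zero. Put $\bar p=\kappa$ and $m_0=0$.
- **(B)** $Q=e^{-\kappa}P_\vartheta+(1-e^{-\kappa})\delta_\perp$, where $\perp$ has loss and score zero. Put $\bar p=\infty$ and $m_0=me^{-\kappa}$.

Let $S_0$ be the score of the prior plus the scores of the public records. We will ensure $m_0a^2\le1$. Then

$$\mathbb E\|S_0\|^2\le\pi^2N/\beta^2+\tfrac43m_0p\le12N/\beta^2.\tag{5}$$

**Loss.** View the first $N$ coordinates of $\theta$ as a $k\times p$ matrix with rows $\theta_j$. Set

$$\ell(\theta,(j,\epsilon))=\frac a4\|\theta\|^2-\frac{\langle\theta_j,\epsilon\rangle}{2\sqrt p}.$$

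This loss is convex and 1-Lipschitz on $\Theta$. The risk is minimized at $\theta^*=\vartheta/(\beta\sqrt N)\in\Theta$. Given a model $\theta$, let $\hat\vartheta$ be the first $N$ coordinates of $\beta\sqrt N\theta$, each clipped to $[-\beta,\beta]$. Put $v=\hat\vartheta-\vartheta$. Then $|v_{jl}|\le2\beta$, and

$$\mathcal L_{P_\vartheta}(\theta)-\mathcal L_{P_\vartheta}(\theta^*)=\frac a4\|\theta-\theta^*\|^2\ge\frac a4\cdot\frac{\|v\|^2}{\beta^2N}.\tag{6}$$

For Section 4.2, extend the quadratic outside the ball so that its gradient is $\frac a2\Pi\theta$, and compute $v$ from $\Pi\theta$. Then

$$\|\nabla\mathcal L_{P_\vartheta}(\theta)\|^2\ge\frac{a^2}4\cdot\frac{\|v\|^2}{\beta^2N}.\tag{7}$$

The product of the smoothness and the initial gap is at most 1. A rescaling $\ell\mapsto t\,\ell(\cdot/t,x)$ therefore fits any $L,\Delta$ with $L\Delta\ge1$.

It remains to show that $\mathbb E\|v\|^2\gtrsim\beta^2N$ with $a$ as large as possible. From now on $\pi_U$ and $\pi_R$ include $\vartheta$. The certificates hold for each $\vartheta$, so they hold for these joint laws. Write $A_i=\langle v,s(x_i)\rangle$.

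**Lemma C.1.** Let $J$ be $[n]$ or $[n]\setminus F$. Suppose the model is computed from $D_{\rm pub}$, $F$ and $(x_i)_{i\in J}$. Then $G=\langle v,S_0\rangle+\sum_{i\in J}A_i$ satisfies

$$\mathbb EG=N,\qquad\mathbb E(G-N)^2\le48N+\tfrac{16}3a^2Nn.$$

*Proof.* Condition on the model and its inputs. The coordinates of $\vartheta$ are then independent. The density $q$ of $\vartheta_{jl}$ vanishes at $\pm\beta$. Its logarithmic derivative is the entry $T_{jl}$ of $T=S_0+\sum_{i\in J}s(x_i)$.

Integration by parts gives $\int(\hat\vartheta_{jl}-t)q'(t)\,dt=1$. So $G=\sum v_{jl}T_{jl}$ is a sum of $N$ conditionally independent terms of conditional mean one. Therefore $\mathbb E(G-N)^2\le4\beta^2\,\mathbb E\|T\|^2$. By (5), $\mathbb E\|T\|^2\le12N/\beta^2+\frac43np$. ∎

### C.2 The audit

**Lemma C.2.** There are constants $c_0,N_0>0$ with the following property. Suppose that $m_0a^2\le1$ and $a^2\rho(1+n/N)\le c_0$. In case (i) of Theorem 5.1, suppose also that $N\ge N_0$. Then $\mathbb E_{\pi_U}\|v\|^2\gtrsim\beta^2N$.

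*Proof in case (i).* For a small constant $\delta_0$, define

$$Z=\sum_{i=1}^n(c-\mathbf 1_{i\in F})A_i,\qquad E=\{\|v\|^2\le\delta_0\beta^2N\}.$$

The auditor flags the event $E\cap\{Z<cN/2\}$.

*Retrained models are rarely flagged.* With $J=[n]\setminus F$,

$$Z-cN=c(G-N)-c\langle v,S_0\rangle-(1-c)\sum_{i\in F}A_i.$$

Under $\pi_R$, the withdrawn records are independent of the model given $(\vartheta,F)$. So $\mathbb E(\sum_{i\in F}A_i)^2\le\frac{16}3a^2Nn$. By (5), $\mathbb E[\mathbf 1_E\langle v,S_0\rangle^2]\le12\delta_0N^2$. Lemma C.1 and Markov's inequality give

$$\pi_R(E,\ Z<cN/2)\le\frac{12}{c^2}\Big(\frac{48}N+\frac{11a^2n}N+12\delta_0\Big).\tag{8}$$

*Unlearned models have small $Z$.* Let $X_j$ be the matrix whose rows are the nonzero score rows of the $n_j$ private records in block $j$. For every model,

$$\sum_iA_i^2\le\Upsilon:=4\beta^2p\sum_{j=1}^k\|X_j\|_{\rm op}^2.$$

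An $n_j\times p$ matrix with independent centered entries bounded by 2 has expected squared operator norm $O(n_j+p)$ (integrate Theorem 4.4.5 of Vershynin, 2018). Hence $\mathbb E\Upsilon\lesssim a^2N(n+N)$.

Condition on $(\vartheta,D)$, which fixes $\Upsilon$. Suppose for a moment that $F$ is independent of the model. The indicators of a uniform subset are negatively associated (Joag-Dev and Proschan, 1983). So, for coefficients of one sign, their joint exponential moment is at most the product of the individual ones. Split $Z$ by the sign of $A_i$, and apply Cauchy–Schwarz and Hoeffding's lemma. This gives $\mathbb Ee^{t|Z|}\le2e^{t^2\Upsilon/4}$ for all $t>0$.

Under the true law, DV then bounds the conditional mean of $|Z|$ by $\sqrt{\Upsilon(I_{\vartheta,D}+\log2)}$. Here $I_{\vartheta,D}$ is the information between $\theta_U$ and $F$ at the given $(\vartheta,D)$. By (1), $\mathbb EI_{\vartheta,D}\le b$. Cauchy–Schwarz and Markov's inequality yield

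$$\pi_U(Z\ge cN/2)\lesssim\sqrt{a^2(1+b)(1+n/N)}.\tag{9}$$

*Conclusion.* Choose $\delta_0,c_0,N_0$ so that the probabilities in (8) and (9) are at most $(1-\tau)/4$. The certificate, applied to the flagged event, gives $\pi_U(E)\le\tau+(1-\tau)/2$. Hence $\mathbb E_{\pi_U}\|v\|^2\ge\frac{1-\tau}2\delta_0\beta^2N$.

*Proof in case (ii).* Under $\pi_U$, the request is independent of $(\vartheta,D,\theta_U)$. So $c\,\mathbb E_{\pi_U}\sum_iA_i=\mathbb E_{\pi_U}\sum_{i\in F}A_i$.

Under $\pi_R$, condition on $\vartheta$, $F$, the model and the block labels. Then $\sum_{i\in F}A_i$ is a sum of at most $np$ independent centered terms bounded by $4\beta$. Hoeffding's lemma and DV give $\mathbb E_{\pi_U}\sum_{i\in F}A_i\le\sqrt{32\varepsilon a^2Nn}$.

Lemma C.1 with $J=[n]$, together with (5), now gives

$$N\le\sqrt{12N\beta^{-2}\,\mathbb E_{\pi_U}\|v\|^2}+c^{-1}\sqrt{32c_0}\,N.$$

For small $c_0$, this implies $\mathbb E_{\pi_U}\|v\|^2\ge\beta^2N/48$. ∎

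### C.3 Proof of Theorem 5.1

For either choice of public data, put

$$r=\min\Big\{1,\ \rho^{-1/2},\ \sqrt{d/(n\rho)},\ m_0^{-1/2},\ \big(\bar p/(n\rho)\big)^{1/4}\Big\}.$$

Let $a_0=c_1r$ for a small constant $c_1\le1/2$, and let $k_0=\lceil1/(4a_0^2)\rceil$.

- If $d<k_0$, take $k=d$, $p=1$ and $\beta=a_0\sqrt d$.
- Otherwise, take $k=k_0$, $p=\lfloor\min\{\bar p,d/k\}\rfloor$ and $\beta=1/2$.

In both cases $a_0/\sqrt2\le a\le a_0$ and $N\ge\min\{d/2,\ \bar p/(8a_0^2)\}$. Consequently,

$$m_0a^2\le1,\qquad a^2\rho\le c_1^2,\qquad a^2\rho n/N\le\max\{2c_1^2,8c_1^4\}.$$

For small $c_1$, Lemma C.2 applies, except possibly in case (i) with $d<2N_0$. By (6) and (7), the two errors are $\gtrsim r$ and $\gtrsim r^2$. In the exceptional case $\mathrm{Rate}(\rho)\lesssim n^{-1/2}$, so the next bound suffices.

For the term $n^{-1/2}$, use (A) with $k=p=1$ and $\beta=1/(2\sqrt n)$. The proof of Lemma C.1 with $J=[n]$ gives $\mathbb E[vT]=1$, and here $\mathbb ET^2\le\pi^2/\beta^2+\frac43n\le11/\beta^2$. So $\mathbb Ev^2\ge\beta^2/11$, with $a=\beta$.

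Finally, the largest of $n^{-1/2}$ and the two values of $r$ from (A) and (B) is at least $\mathrm{Rate}(\rho)/3$. ∎

### C.4 Proof of Proposition 3.1

Take $p=1$, $k=\lfloor4b\rfloor+1$ and $P=Q=P_0$. Use the loss of Appendix C.1 with $\beta=1$, for which (6) still holds. For uniform $\vartheta\in\{\pm1\}^k$, delete the records $(j,\epsilon)$ with $\epsilon\ne\vartheta_j$. The remaining population is $P_\vartheta$.

The data and the state are independent of $\vartheta$, so $\sum_jI(\theta_U;\vartheta_j)\le I(\theta_U;\vartheta)\le b$. By Pinsker's inequality, $\mathbb E\big[\mathbb E[\vartheta_j\mid\theta_U]^2\big]\le2I(\theta_U;\vartheta_j)$. Hence $\mathbb E\|v\|^2\ge k-2b\ge k/2$. By (6), the average excess risk is at least $1/(8\sqrt k)$. ∎

## Appendix D. Proofs of Theorem 3.1 and Corollary 3.1

The lower bounds follow from Theorem 5.1, since $\mathrm{KL}\le D_\alpha$.

For the upper bounds, fix a level $\rho$. Choose whichever of Algorithm 1, the learner of Lemma B.2 and the constant output has the best guarantee. Its excess risk is

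$$\lesssim\min\left\{1,\ \frac1{\sqrt n}+\min\left\{\sqrt{\frac d{n\rho}},\ \sqrt{\frac{e^\kappa}m}+\Big(\frac\kappa{n\rho}\Big)^{1/4}\right\}\right\}.$$

For $\rho\le1$ this equals $\mathrm{Rate}(\rho)$. Changing $\rho$ by a constant factor changes it by at most a constant factor.

**Part 2.** Take $\rho=\varepsilon/(128\alpha^2)$ and apply Proposition 4.1(1).

**Part 1, $b<80$.** Use part 2 with $\alpha=2$ and $\varepsilon=1/50$. Pinsker's inequality gives total variation at most $1/10$.

**Part 1, $b\ge80$.** Proposition 4.1(2) gives every term except $(1+b)^{-1/2}$. For that term, let retraining be one-pass SGD on $K\le n_0/2$ retained records sampled without replacement. Its excess risk is $O(K^{-1/2})$. Comparing the sampled indices with a sample from all of $[n]$ gives

$$I(\theta_R;F\mid D)\le\sum_{j<K}\log\frac{n-j}{n_0-j}\le K\log\frac2{1-c}.$$

Take the largest admissible $K$ for which this is at most $b/80$, and output $0$ if $K=0$. The proof of Proposition 4.1(2) applies and gives risk $\lesssim n^{-1/2}+b^{-1/2}$.

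**Corollary 3.1.** When $d\ge n$, the term $\sqrt{d/(n\rho)}$ is at least $\rho^{-1/2}$ and can be dropped. Solving $\mathrm{Rate}(1+b)\asymp r$ for $b$ gives both statements about the budget. The claim about fine-tuning follows from Theorem 5.1 with $b=K\log\frac1{1-c}$. ∎
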